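# Asymptotic Quasi-Periodicity of the Stochastic Riccati Flow above Its LMI Set for Stabilizable Itô Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-horizon behavior of the generalized differential Riccati equation (GDRE) of a time-invariant Itô system with indefinite weights. The system is assumed mean-square stabilizable. The terminal weight is assumed to dominate a matrix that satisfies the usual linear matrix inequality (LMI) and a kernel condition. This covers all positive semi-definite terminal weights in the standard problem. No detectability is required.

We prove that every such solution is asymptotically quasi-periodic. The limiting motions are conjugate to an explicit linear flow on a compact set of subspaces, and linear algebra determines which motion a terminal weight selects. This yields necessary and sufficient conditions for convergence, for convergence to the maximal solution, and for convergence of the optimal gains to a stabilizing gain. The kernel condition cannot be dropped: without it, a bounded solution can follow the Lorenz attractor.

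*Key words:* Indefinite stochastic linear quadratic control; generalized differential Riccati equation; quasi-periodic solution; convergence; stabilization.

## 1 Introduction

Since Kalman [1], infinite-horizon linear quadratic (LQ) controllers have been obtained by letting the horizon grow in a Riccati equation. For deterministic systems this limit is well understood, even without detectability. Willems [2] described the equilibria by invariant subspaces. Callier and Willems [3] and Callier and Winkin [4] characterized the terminal weights that lead to the largest equilibrium. Shayman [5] gave the phase portrait, which contains periodic orbits and invariant tori. Behind this theory lies the fact that the deterministic Riccati equation is a linear Hamiltonian flow in Grassmannian coordinates.

Wonham [6] introduced the Riccati equation for multiplicative noise, where this linearization is not available. Chen, Li and Zhou [7] showed that the control weight may then be indefinite, which led to the GDRE [8] and to its study through an LMI [9]. Maximal solutions and comparison theorems are treated in [10], [11]. Gaubert and Qu [12] proved local contraction of the flow for positive definite running weights. Hu, Li, Wang and Xiong [13] recently proved exponential convergence for indefinite running weights and zero terminal weight under a joint coercivity condition.

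Our starting point is the work of Li, Qi and Zhang [14]. They introduced a set $\mathcal P$ of LMI solutions obeying a kernel condition. Subtracting an element of $\mathcal P$ makes the problem definite, and in this way they obtained convergence for terminal weights in $\mathcal P$.

These stochastic results concern situations in which the solution converges. To our knowledge, it has not been determined which terminal weights lead to the maximal solution in the absence of detectability, or what the other solutions do, even for standard weights. On polyhedral cones, bounded orbits of continuous order-preserving subhomogeneous maps are asymptotically periodic [15], but that theorem does not apply to the semi-definite cone.

We answer both questions for every stabilizable system and every terminal weight that dominates an element of $\mathcal P$. First, we construct a matrix $F$ that takes over the role of the drift matrix, and show that each solution approaches a quasi-periodic solution selected by $F$ (Theorem 1). Second, we deduce exact convergence and stabilization criteria (Theorem 2). Third, we show that quasi-periodicity can fail on the boundary of this region of terminal weights (Example 2).

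The key observation is that the kernel of the shifted solution still moves by a linear flow, although the solution itself does not. The main work is to prove that the kernel determines the asymptotics. The difficulty is that the rank can drop in the limit, and marginally stable modes are allowed.

Section 2 recalls the reduction to a definite problem. Section 3 contains the theorems and their proofs, Section 4 gives two examples, and Section 5 concludes.

## 2 Preliminaries

We write $M'$, $M^*$ and $M^\dagger$ for the transpose, adjoint and pseudo-inverse of a matrix. Convergence of subspaces means convergence of their orthogonal projections. A function is *quasi-periodic* if it is a continuous function on a torus evaluated along a linear flow.

Let $w_1,\dots,w_d$ be independent Brownian motions. Controls are adapted and square integrable on bounded intervals. Consider

$$dx=(Ax+Bu)\,ds+\sum_{j=1}^d(C_jx+D_ju)\,dw_j,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$

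$$J_t=E\Big\{\int_0^t(x'Qx+2x'Lu+u'Ru)\,ds+x(t)'Gx(t)\Big\}, \tag{2}$$

where $Q,R,G$ are symmetric. The setting of [14] is $d=1$, $L=0$. For symmetric $P$ put

$$Q_P=A'P+PA+\sum_jC_j'PC_j+Q,\quad L_P=PB+\sum_jC_j'PD_j+L,\quad R_P=R+\sum_jD_j'PD_j.$$

With the horizon $t$ as the time variable, the GDRE is

$$\dot P=Q_P-L_PR_P^\dagger L_P',\qquad R_P\ge0,\qquad L_P(I-R_P^\dagger R_P)=0,\qquad P(0)=G. \tag{3}$$

Its gain is $K(P)=-R_P^\dagger L_P'$. Its equilibria are the solutions of the generalized algebraic Riccati equation (GARE). As in [14], let

$$\mathcal P=\Big\{P=P':\ \begin{bmatrix}Q_P&L_P\\L_P'&R_P\end{bmatrix}\ge0,\quad \ker R_P\subseteq\ker B\cap\bigcap_j\ker D_j\Big\}. \tag{4}$$

A solution of the GARE is *maximal* if it dominates every element of $\mathcal P$.

**Assumption 1.** Some constant feedback makes (1) mean-square stable, and $\mathcal P\ne\emptyset$. An element $\hat P\in\mathcal P$ is fixed.

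This assumption holds throughout Sections 2 and 3. For standard weights, $R>0$ and $Q\ge LR^{-1}L'$, one may take $\hat P=0$.

**Problem 1.** For every $G\ge\hat P$, determine the behavior of the solution of (3) as $t\to\infty$.

We use the shift of [9], [14]. By (4), the matrices $B,D_j,L,R$ vanish on $\ker R_{\hat P}$. Deleting these control directions does not change (3), so we may assume $R_{\hat P}>0$. Substitute $u=K(\hat P)x+R_{\hat P}^{-1/2}v$, and choose $H$ with

$$H'H=Q_{\hat P}-L_{\hat P}R_{\hat P}^{-1}L_{\hat P}'.$$

*From now on, $A,B,C_j,D_j$ and $u$ denote the coefficients and the control after this substitution.* Then $Z=P-\hat P$ satisfies

$$\dot Z=\mathcal R(Z):=\mathcal L(Z)+H'H-\Psi(Z)'\Omega(Z)^{-1}\Psi(Z), \tag{5}$$

where

$$\mathcal L(Z)=A'Z+ZA+\sum_jC_j'ZC_j,\quad \Psi(Z)=B'Z+\sum_jD_j'ZC_j,\quad \Omega(Z)=I+\sum_jD_j'ZD_j.$$

Let $\mathcal L_K$ be the operator $\mathcal L$ formed with $A+BK$ and $C_j+D_jK$. Whenever $\Omega(Z)>0$,

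$$\mathcal R(Z)\le\mathcal L_K(Z)+H'H+K'K, \tag{6}$$

with equality for $K=K_Z:=-\Omega(Z)^{-1}\Psi(Z)$. Put $\tilde J_T(x_0,u)=E\int_0^T(|Hx|^2+|u|^2)\,ds$.

**Lemma 1** [16, Chapter 6]. For each $Z(0)\ge0$, equation (5) has a unique solution on $[0,\infty)$, and this solution is positive semi-definite. If $Z\ge0$ solves (5) on $[t-T,t]$, then for every control

$$x_0'Z(t)x_0\le\tilde J_T(x_0,u)+E[x(T)'Z(t-T)x(T)], \tag{7}$$

with equality for $u(s)=K_{Z(t-s)}x(s)$.

Thus (3) has a unique global solution for $G\ge\hat P$. Inserting a stabilizing feedback in (7) gives constants $c_0,\alpha>0$ with

$$0\le Z(t)\le c_0\big(1+e^{-\alpha t}\|Z(0)\|\big)I. \tag{8}$$

An *entire solution* will mean a bounded positive semi-definite solution of (5) on $\mathbb R$. By (8) and the Arzelà–Ascoli theorem, the entire solutions form a compact set for locally uniform convergence. Likewise, if $t_k\to\infty$, a subsequence of $Z(t_k+\cdot)$ converges to an entire solution.

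## 3 Main results

Let $\mathcal B$ be the smallest real matrix algebra that contains $I,C_1,\dots,C_d$ and satisfies $[A,\mathcal B]\subseteq\mathcal B$. Equivalently, it is generated by $I$ and the matrices $C_j(r)=e^{rA}C_je^{-rA}$, $r\in\mathbb R$. Let $\mathcal V$ be the largest subspace of $\ker H$ invariant under $A$ and all $C_j$.

Choose a maximal chain of subspaces of $\mathbb C^n$ invariant under $A$ and all $C_j$. Denote its successive quotients by $S_i$, and the induced maps by $A_i,C_{ij}$. Let $\lambda_i$ be the spectral abscissa of the operator

$$\mathcal L_i(X)=A_i^*X+XA_i+\sum_jC_{ij}^*XC_{ij}$$

on Hermitian matrices, and set

$$\mu_i=\frac{\lambda_i}{2}+\mathrm i\,\frac{\operatorname{Im}\operatorname{tr}A_i}{\dim S_i}.$$

**Lemma 2.**

(a) There is $X_i>0$ with $\mathcal L_i(X_i)=\lambda_iX_i$.

(b) Each $S_i$ is a simple module over the complexification $\mathcal B_{\mathbb C}$.

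(c) There is a real matrix $F\in A+\mathcal B$ that acts on each $S_i$ as $\mu_iI$.

*Proof.* (a) This is the Perron–Frobenius argument of [10], [17]. Since $e^{t\mathcal L_i}$ preserves the semi-definite cone, $\lambda_i$ has a nonzero eigenvector $X_i\ge0$. If $X_iv=0$, then $v^*\mathcal L_i(X_i)v=0$ gives $X_iC_{ij}v=0$. Then $\mathcal L_i(X_i)v=0$ gives $X_iA_iv=0$. Thus $\ker X_i$ is invariant, and hence zero.

(b) We use standard facts on semisimple algebras [18]. Let $\mathcal B_i$ be the image of $\mathcal B_{\mathbb C}$ in $\operatorname{End}S_i$, and let $\mathcal J$ be its radical. Conjugation by $e^{tA_i}$ preserves $\mathcal B_i$, and therefore $\mathcal J$. So $\mathcal JS_i$ is invariant under $A_i$ and the $C_{ij}$. It is a proper subspace because $\mathcal J$ is nilpotent. Hence $\mathcal J=0$.

Derivations of a finite-dimensional semisimple complex algebra are inner. Thus $A_i=a+z$, where $a\in\mathcal B_i$ and $z$ commutes with $\mathcal B_i$. Then $z$ also commutes with $A_i$, so it is scalar by Schur's lemma. Therefore $A_i\in\mathcal B_i$, which proves (b).

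(c) Suppose $\phi:S_i\to S_k$ is an isomorphism of $\mathcal B_{\mathbb C}$-modules. It intertwines the actions of $b$ and of $[A,b]$ for all $b\in\mathcal B$. Hence $\phi^{-1}A_k\phi-A_i$ commutes with $\mathcal B_i$ and equals a scalar $\zeta$. It follows that $\lambda_k=\lambda_i+2\operatorname{Re}\zeta$ and $\mu_k=\mu_i+\zeta$. So $\phi$ intertwines $A_i-\mu_iI$ and $A_k-\mu_kI$.

By the density theorem, $\mathcal B_{\mathbb C}$ maps onto the product of the full matrix algebras of any pairwise non-isomorphic simple modules. Hence one element $b\in\mathcal B_{\mathbb C}$ acts on every $S_i$ as $A_i-\mu_iI$.

By the Jordan–Hölder theorem, complex conjugation permutes the systems $(A_i,C_{ij})$ up to isomorphism, and it conjugates the numbers $\mu_i$. So $\bar b$ has the same property as $b$. Take $F=A-\operatorname{Re}b$. ∎

We call $F$ an *effective drift* and fix one. Write

$$F=\Lambda+\Theta,$$

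where $\Theta$ acts as $\mathrm i\operatorname{Im}\mu$ on the generalized eigenspace of each eigenvalue $\mu$ of $F$. Both terms are real polynomials in $F$, and $\Lambda$ has real spectrum. We choose coordinates in which $\Theta'=-\Theta$.

The corresponding decomposition of $[F,\cdot]$ is $[\Lambda,\cdot]+[\Theta,\cdot]$. These two maps are thus polynomials in $[F,\cdot]$, so they preserve $\mathcal B$. The closure $\mathbb T$ of $\{e^{t\Theta}\}$ is a torus of orthogonal matrices. Its elements normalize $\mathcal B$ and are polynomials in $F$.

For any subspace $M$, the limits of $e^{t\Lambda}M$ as $t\to\pm\infty$ exist and are $\Lambda$-invariant. Indeed, its Plücker vector is a finite sum of terms $t^ke^{at}v_{k,a}$ with $a$ real, and one term dominates.

Let $\pi_+$ be the spectral projection of $\Lambda$ for its positive eigenvalues, and put $\mathcal V_+=\pi_+\mathcal V$.

**Definition 1.** Let $\mathcal W$ be the set of subspaces $W\subseteq\mathcal V_+$ with $\Lambda W\subseteq W$ and $\pi_+\mathcal BW\subseteq W$. For $W\in\mathcal W$ and $G\ge\hat P$ put

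$$\hat W=\{x\in\mathcal V:\ \pi_+\mathcal Bx\subseteq W\},$$

$$N_G=\{x\in\mathcal V:\ (G-\hat P)\mathcal Bx=0\},\qquad W_G=\lim_{t\to\infty}e^{-t\Lambda}(N_G\cap\mathcal V_+).$$

The set $\mathcal W$ is compact and $\mathbb T$-invariant. The subspace $\hat W$ is $\mathcal B$-invariant. It is also $\Lambda$-invariant, since $\pi_+b\Lambda=\Lambda\pi_+b-\pi_+[\Lambda,b]$. Moreover,

$$W\subseteq\hat W,\qquad \pi_+\hat W=W,\qquad \widehat{\tau W}=\tau\hat W\quad(\tau\in\mathbb T). \tag{9}$$

**Theorem 1.** Under Assumption 1 there is a continuous injective map $\Pi$ from $\mathcal W$ to the positive semi-definite matrices with the following properties.

(a) For each $W\in\mathcal W$, the function $\hat P+\Pi(e^{-t\Theta}W)$ is a quasi-periodic solution of the GDRE on $\mathbb R$.

(b) For every $G\ge\hat P$, we have $W_G\in\mathcal W$, and the solution of (3) satisfies

$$P(t)-\hat P-\Pi(e^{-t\Theta}W_G)\longrightarrow0\qquad(t\to\infty).$$

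(c) $\ker\Pi(W)=\hat W$, and $\Pi(W_1)\ge\Pi(W_2)$ if and only if $W_1\subseteq W_2$.

(d) $x_0'\Pi(W)x_0$ is the minimum of $\tilde J_\infty(x_0,u)$ subject to

$$E\operatorname{dist}^2\big(x(s),e^{s\Theta}\hat W\big)\to0\qquad(s\to\infty).$$

It is attained by $u(s)=K_{\Pi(e^{s\Theta}W)}x(s)$.

Part (d) is an LQ problem with stability modulo a subspace, as in the deterministic work [19], except that the subspace rotates.

The proof uses five more lemmas. We call a subspace *silent* if it is $\mathcal B$-invariant and contained in $\mathcal V$.

**Lemma 3.** If $N$ is silent, then $e^{tA}N=e^{tF}N$ is silent. The solution of (5) with $Z(0)=G-\hat P\ge0$ satisfies

$$\ker Z(t)=e^{-tF}N_G\qquad(t>0).$$

If $Y$ is an entire solution, then $\ker Y(0)$ is silent and $\ker Y(t)=e^{-tF}\ker Y(0)$ for all $t$.

*Proof.* The matrix $e^{tA}$ normalizes $\mathcal B$ and preserves $\mathcal V$, so $e^{tA}N$ is silent. The invertible matrix $g=e^{-tF}e^{tA}$ solves $\dot g=e^{-tF}(A-F)e^{tF}g$, whose coefficient lies in $\mathcal B$. Hence $g\in\mathcal B$ and $gN=N$.

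For $u=0$, iterating the variation of constants formula gives the orthogonal expansion

$$x(t)=\sum_{k\ge0}\sum_{j_1,\dots,j_k}\int_{0<s_1<\dots<s_k<t}C_{j_k}(t-s_k)\cdots C_{j_1}(t-s_1)e^{tA}x_0\;dw_{j_1}(s_1)\cdots dw_{j_k}(s_k).$$

For $t>0$, the products of the $C_j(\cdot)$ that occur here span $\mathcal B$, by analyticity. Thus a constant matrix annihilates $x(t)$ almost surely if and only if it annihilates $\mathcal Be^{tA}x_0$.

In particular, $Hx=0$ on $[0,t]$ if and only if $H\mathcal Be^{sA}x_0=0$ for all $s$, that is, $x_0\in\mathcal V$. By Lemma 1, $Z(t)x_0=0$ exactly when the control $u=0$ has zero running and terminal cost. This says that $e^{tA}x_0\in N_G$.

For an entire solution, apply this from arbitrarily early initial times. ∎

The next lemma removes the terminal term from (7) when that term is merely bounded.

**Lemma 4.** Let $Y$ be an entire solution, and let $N\subseteq\ker Y(0)$ be silent. If a trajectory of (1) satisfies $\sup_sE\operatorname{dist}^2(x(s),e^{sA}N)<\infty$, then

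$$x_0'Y(0)x_0\le\tilde J_\infty(x_0,u).$$

*Proof.* Split $x=x^\parallel+x^\perp$ orthogonally, with $x^\parallel(s)\in e^{sA}N$. Let $K_0$ be a stabilizing gain. For $T\ge1$, define $y,z$ by $y(0)=z(0)=0$ and

$$dy=(Ay+T^{-1}x^\parallel)\,ds+\sum_jC_jy\,dw_j,$$

$$dz=\big((A+BK_0)z+T^{-1}x^\perp\big)\,ds+\sum_j(C_j+D_jK_0)z\,dw_j.$$

The equation for $e^{-sA}y$ has coefficients in $\mathcal B$ and forcing in $N$, so $y(s)\in e^{sA}N$. Hence $Hy=0$ and, by Lemma 3, $Y(-T)y(T)=0$. A quadratic Lyapunov function for $K_0$ gives $E|z(s)|^2\le cT^{-2}$, with $c$ independent of $s$ and $T$.

Let $\chi(s)=1-s/T$. The process $\chi x+y+z$ solves (1) from $x_0$ with control $\chi u+K_0z$. Inequality (7) and the triangle inequality now give

$$\big(x_0'Y(0)x_0\big)^{1/2}\le\tilde J_\infty(x_0,u)^{1/2}+O(T^{-1/2}).$$

Let $T\to\infty$. ∎

We next pass to rotating coordinates. Let $\mathcal A$ be the real algebra generated by $\mathcal B$ and $\Lambda$. For $\tau\in\mathbb T$, the matrices

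$$A^\tau=\tau(A-\Theta)\tau'=\Lambda+\tau(A-F)\tau',\qquad C_j^\tau=\tau C_j\tau'$$

belong to $\mathcal A$. Define $\mathcal L^\tau,\Psi^\tau,\Omega^\tau,\mathcal R^\tau$ as in (5), using $A^\tau,C_j^\tau,\tau B,\tau D_j,H\tau'$. The operator $\mathcal L^\tau$ also acts on quadratic forms on any subquotient of the $\mathcal A$-module $\mathbb R^n$.

Every simple subquotient $S$ carries a form $X_S>0$ and a number $\lambda_S\in\{\lambda_i\}$ such that

$$\Lambda=\tfrac12\lambda_SI\ \text{ on }S,\qquad \mathcal L^\tau(X_S)=\lambda_SX_S\quad\text{for all }\tau\in\mathbb T. \tag{10}$$

To see this, note that $S\otimes\mathbb C$ has some $S_i$ as a quotient, by Lemma 2(b) and the Jordan–Hölder theorem. Since $S$ is simple, it embeds in $S_i$ as a real $\mathcal A$-module. On $S_i$ each $\tau$ is scalar, so $A^\tau$ and $C_j^\tau$ act as $A_i-\mathrm i\operatorname{Im}\mu_i$ and $C_{ij}$. Now restrict the form $X_i$ to $S$.

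**Lemma 5.** Let $N$ be silent and $\Lambda$-invariant. Then $W=\pi_+N$ belongs to $\mathcal W$. If an entire solution satisfies $N\subseteq\ker Y(0)$, then $\hat W\subseteq\ker Y(0)$.

*Proof.* Since $\pi_+$ is a polynomial in $\Lambda$, we have $W\subseteq N$. It follows that $W\in\mathcal W$ and $N\subseteq\hat W$.

Choose a chain of $\mathcal A$-modules $N=M_0\subset\dots\subset M_q=\hat W$ with simple quotients. By (9), $\pi_+$ vanishes on each quotient $S=M_{k+1}/M_k$. Hence $\lambda_S\le0$.

Suppose $M_k\subseteq\ker Y(0)$. Take $x_0\in M_{k+1}$ and $u=0$. The process $\xi=e^{-s\Theta}x$ solves the linear equation with coefficients $A^\tau,C_j^\tau$, where $\tau=e^{-s\Theta}$. It stays in $M_{k+1}$, and by (10) its class in $S$ has bounded second moment.

Since $e^{sA}M_k=e^{s\Theta}M_k$, Lemma 4 applies to $M_k$. The cost is zero because $x_0\in\mathcal V$. So $Y(0)x_0=0$, and induction finishes the proof. ∎

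Lemma 5 identifies directions that must be lost in the limit. To show that no others are lost, we construct an indefinite lower barrier.

**Lemma 6.** Let $N^\circ$ be silent and $\Lambda$-invariant. There are a symmetric matrix $X$ with $XN^\circ=0$ and a neighborhood $\mathcal U$ of $N^\circ$ in its Grassmannian with the following properties.

(a) If $M\supseteq N^\circ$ is silent and the form $X$ is nonpositive on $e^{s\Lambda}M$ for all $s\ge0$, then $\pi_+M\subseteq N^\circ$.

(b) Let $N$ be silent. Let $Z\ge0$ solve (5), with $\ker Z(t)=e^{-tF}N$ and $e^{-t\Lambda}N\in\mathcal U$ for all $t\ge t_0$. Suppose the nonzero eigenvalues of $Z(t_0)$ are at least $\eta>0$. Then

$$e^{t\Theta}Z(t)e^{-t\Theta}\ge p(t)Xp(t)\qquad(t\ge t_0+T_\eta).$$

Here $p(t)$ is the orthogonal projection with kernel $e^{-t\Lambda}N$, and $T_\eta$ does not depend on $Z$, $N$ or $t_0$.

*Proof.* The case $N^\circ=\mathbb R^n$ is trivial. Otherwise, fix $\delta>0$ smaller than every positive $\lambda_i$.

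In a basis adapted to a composition series of $\mathbb R^n/N^\circ$, the maps $A^\tau,C_j^\tau$ are block triangular. Rescale the blocks by successive powers of $\varepsilon$, so that all off-diagonal blocks are $O(\varepsilon)$, uniformly in $\tau$. By (10), the form $X_0=\operatorname{diag}(\operatorname{sgn}(\lambda_S-\delta)X_S)$ satisfies

$$\mathcal L^\tau(X_0)-\delta X_0=\operatorname{diag}(|\lambda_S-\delta|X_S)+O(\varepsilon).$$

Fix a small $\varepsilon$, pull $X_0$ back to $\mathbb R^n$, and normalize it so that $\|X_0\|\le1$. Let $p^\circ$ be the orthogonal projection with kernel $N^\circ$. For some $\gamma>0$,

$$\mathcal L^\tau(X_0)-\delta X_0\ge3\gamma p^\circ\qquad(\tau\in\mathbb T). \tag{11}$$

The matrix $X$ will be a positive multiple of $X_0$.

(a) The limit $M^+=\lim_{s\to\infty}e^{s\Lambda}M$ is an $\mathcal A$-module containing $N^\circ$, and $X_0\le0$ on it. Let $\xi$ solve the linear equation with coefficients $A^I,C_j^I$, starting in $M^+$. Itô's formula for $e^{-\delta s}\xi'X_0\xi$ and (11) give

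$$\int_0^\infty e^{-\delta s}E|p^\circ\xi|^2\,ds<\infty.$$

By (10), every composition factor of $M^+/N^\circ$ has $\lambda_S<\delta$, and hence $\lambda_S\le0$. So $\Lambda$ has no positive eigenvalue on $M^+/N^\circ$.

Suppose $v\in M$ and $\pi_+v\notin N^\circ$. In $\mathbb R^n/N^\circ$, the direction of $e^{s\Lambda}v$ then converges to an eigenvector of $\Lambda$ with positive eigenvalue. This eigenvector lies in $M^+/N^\circ$, a contradiction.

(b) Put $\tau=e^{t\Theta}$ and $\tilde Z=\tau Z\tau'$. Then $\dot{\tilde Z}=\mathcal R^\tau(\tilde Z)$ and $\ker\tilde Z=\ker p$. Define

$$X_t=pX_0p,\qquad\Gamma=\mathcal L^\tau(X_t)-\delta X_t-\dot X_t.$$

The subspace $\ker p$ is $\mathcal B$-invariant. For $v\in\ker p$, both $\mathcal L^\tau(X_t)v$ and $\dot X_tv$ therefore equal $X_t\Lambda v$. Thus $\Gamma=p\Gamma p$.

Since $\dot p=p\Lambda(I-p)+(I-p)\Lambda'p$, the matrix $\Gamma$ is a continuous function of $(\tau,p)$. At $p=p^\circ$ it equals the left side of (11). We can therefore choose $\mathcal U$ so that $\Gamma\ge2\gamma p$.

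Also, $\Psi^\tau(X_t)$ vanishes on $\ker p$. Hence there is $\theta_0>0$, independent of $N$ and $t$, such that for $0<\theta\le\theta_0$,

$$\Omega^\tau(\theta X_t)\ge\tfrac12I,\qquad \mathcal R^\tau(\theta X_t)\ge\theta\mathcal L^\tau(X_t)-\gamma\theta p.$$

Take $\theta(t)=\min\{\theta_0,\eta e^{\gamma(t-t_0)}\}$. As $\dot\theta X_t\le\gamma\theta p$, we obtain, almost everywhere,

$$\frac{d}{dt}(\theta X_t)\le\mathcal R^\tau(\theta X_t)-\delta\theta X_t.$$

Let $\Delta=\tilde Z-\theta X_t$, and let $K$ be the minimizing gain for $\mathcal R^\tau(\tilde Z)$. By (6) and $\tilde Z\ge0$,

$$\dot\Delta\ge\mathcal L_K^\tau(\Delta)-\delta\Delta,\qquad\Delta(t_0)\ge0.$$

Linear Lyapunov equations preserve positive semi-definiteness, so $\Delta\ge0$. Take $X=\theta_0X_0$ and $T_\eta=\gamma^{-1}\max\{0,\log(\theta_0/\eta)\}$. ∎

An entire solution is *nondegenerate* if its nonzero eigenvalues are bounded away from zero on $\mathbb R$.

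**Lemma 7.** Let $N^\circ$ and $X$ be as in Lemma 6, and let $W=\pi_+N^\circ$. For $\sigma\in\mathbb T$ write $\sigma_t=e^{-t\Theta}\sigma$. Suppose an entire solution satisfies

$$\sigma N^\circ\subseteq\ker Y(0),\qquad Y(t)\ge\sigma_tX\sigma_t'\quad(t\in\mathbb R). \tag{12}$$

Then $\ker Y(0)=\sigma\hat W$, and $Y$ is nondegenerate.

*Proof.* Put $M=\sigma'\ker Y(0)$, a silent subspace containing $N^\circ$. Lemma 5, applied to $\sigma N^\circ$, gives $M\supseteq\hat W$.

By Lemma 3, $\ker Y(t)=\sigma_te^{-t\Lambda}M$. So (12) makes $X$ nonpositive on $e^{-t\Lambda}M$ for every real $t$. Lemma 6(a) gives $\pi_+M\subseteq W$. Since $M$ is silent, $M\subseteq\hat W$.

The pairs $(\sigma,Y)$ satisfying (12) form a compact set, on which $Y(0)$ has just been shown to have constant rank. The nonzero eigenvalues of $Y(0)$ are therefore uniformly bounded away from zero on this set. With each pair, the set contains all translates $(\sigma_t,Y(t+\cdot))$. This proves nondegeneracy. ∎

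*Proof of Theorem 1.*

*Step 1: a nondegenerate solution is determined by its kernel.* Let $Y$ be nondegenerate, and let $N=\ker Y(0)$. Under $u(s)=K_{Y(-s)}x(s)$, equality in (7) reads

$$x_0'Y(0)x_0=\tilde J_T(x_0,u)+E[x(T)'Y(-T)x(T)]. \tag{13}$$

By nondegeneracy, $E\operatorname{dist}^2(x(T),e^{TA}N)$ is bounded. For any entire solution $Y_1$ with $N\subseteq\ker Y_1(0)$, Lemma 4 gives

$$x_0'Y_1(0)x_0\le\tilde J_\infty(x_0,u)\le x_0'Y(0)x_0. \tag{14}$$

So two nondegenerate solutions with the same kernel at time zero have the same value there. Taking $Y_1=Y$ shows that the last term of (13) tends to zero. Consequently,

$$\tilde J_\infty(x_0,u)=x_0'Y(0)x_0,\qquad E\operatorname{dist}^2(x(T),e^{TA}N)\to0. \tag{15}$$

*Step 2: the limit of the kernels.* Let $G\ge\hat P$. The subspace $N^\circ=\lim_{t\to\infty}e^{-t\Lambda}N_G$ is silent and $\Lambda$-invariant.

Write $N_G=(N_G\cap\mathcal V_+)\oplus N_1$. The map $I-\pi_+$ is injective on $N_1$. Uniformly for unit vectors $v\in N_1$, the vector $e^{-t\Lambda}\pi_+v$ decays exponentially, whereas $|e^{-t\Lambda}(I-\pi_+)v|\ge c(1+t)^{-n}$ with $c>0$. Hence $\lim e^{-t\Lambda}N_1\subseteq\ker\pi_+$.

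Counting dimensions gives $N^\circ=W_G\oplus\lim e^{-t\Lambda}N_1$. Thus $W_G=\pi_+N^\circ$, which belongs to $\mathcal W$ by Lemma 5.

*Step 3: limit points.* Let $Z=P-\hat P$ and $t_k\to\infty$. Pass to a subsequence such that $e^{-t_k\Theta}\to\sigma$ and $Z(t_k+\cdot)\to Y$. By Lemma 3,

$$\ker Z(t_k)=e^{-t_k\Theta}e^{-t_k\Lambda}N_G\to\sigma N^\circ.$$

This gives the first condition in (12). Lemma 6(b), applied with a large $t_0$, gives the second in the limit. By Lemma 7, $Y$ is nondegenerate and $\ker Y(0)=\sigma\hat W_G$.

*Step 4: construction of $\Pi$.* Given $W\in\mathcal W$, choose $G\ge\hat P$ with $\ker(G-\hat P)=\hat W$. Then $N_G=\hat W$ and $W_G=W$. Apply Step 3 with times satisfying $e^{-t_k\Theta}\to I$. This produces a nondegenerate solution $Y$ with $\ker Y(0)=\hat W$. By Step 1 we may define $\Pi(W)=Y(0)$.

The translate $Y(t+\cdot)$ is nondegenerate, with kernel $e^{-t\Theta}\hat W$ at time zero. Hence $Y(t)=\Pi(e^{-t\Theta}W)$. Part (c) and injectivity follow from (9) and (14). Part (d) follows from Lemma 4 and (15).

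*Step 5: continuity.* Let $W_k\to W$ and $Y_k(t)=\Pi(e^{-t\Theta}W_k)$. Every subsequence has a further subsequence along which $\hat W_k\to N^\circ$ and $Y_k\to Y$, for some $N^\circ$ and $Y$. This $N^\circ$ is silent and $\Lambda$-invariant. It lies in $\ker Y(0)$, and $\pi_+N^\circ=W$ by (9).

Take $X$ and $\mathcal U$ from Lemma 6. For large $k$ we have $e^{-t\Lambda}\hat W_k=\hat W_k\in\mathcal U$. Since $Y_k$ is nondegenerate, Lemma 6(b) applies from every real $t_0$ with the same $\eta$. Thus

$$e^{t\Theta}Y_k(t)e^{-t\Theta}\ge p_kXp_k\qquad(t\in\mathbb R),$$

where $p_k$ is the orthogonal projection with kernel $\hat W_k$. In the limit, $Y$ satisfies (12) with $\sigma=I$. Lemma 7 and Step 1 give $Y(0)=\Pi(W)$. So $\Pi$ is continuous, and (a) follows.

*Step 6: conclusion.* In Step 3 we now have $Z(t_k)\to\Pi(\sigma W_G)$. By continuity, $\Pi(e^{-t_k\Theta}W_G)$ has the same limit. Since the sequence $t_k$ was arbitrary, (b) holds. ∎

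**Remark 1.** By (b), a terminal weight influences the limiting motion only through $W_G$. The solutions in (a) are the only periodic or quasi-periodic solutions above $\hat P$. In particular, the solutions of the GARE above $\hat P$ correspond to the $\Theta$-invariant elements of $\mathcal W$.

We now turn to convergence and stabilization. Put $\mathcal V_0=\{x\in\mathcal V:\pi_+\mathcal Bx=0\}$. This is $\hat W$ for $W=\{0\}$, and it is invariant under $F$, $A$ and all $C_j$.

**Theorem 2.** Under Assumption 1, $P_{\max}=\hat P+\Pi(\{0\})$ is the maximal solution of the GARE. For every $G\ge\hat P$, the following statements hold.

(a) $P(t)$ converges if and only if $\Theta W_G\subseteq W_G$.

(b) $P(t)\to P_{\max}$ if and only if

$$N_G\cap\mathcal V_+=\{0\}. \tag{16}$$

(c) The gain $K(P(t))$ converges to a mean-square stabilizing gain if and only if (16) holds and $F|_{\mathcal V_0}$ has no eigenvalue on the imaginary axis.

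*Proof.* A quasi-periodic function converges only if it is constant. Since $\Pi$ is injective, Theorem 1 gives (a). It also gives (b), because $\dim W_G=\dim(N_G\cap\mathcal V_+)$.

To prove maximality, let $\tilde P\in\mathcal P$ and choose $G>\hat P$ with $G\ge\tilde P$. The reduction of Section 2, carried out with $\tilde P$, gives $P(t)\ge\tilde P$. Since $N_G=\{0\}$, the limit is $P_{\max}$. Hence $P_{\max}\ge\tilde P$.

For (c), it suffices to consider the normalized gain $K_Z$. A block triangular linear Itô system is mean-square stable exactly when its diagonal blocks are, by the scaling used in Lemma 6. By Lemma 2, the uncontrolled system is therefore stable on a subspace invariant under $A$ and all $C_j$ exactly when $F$ is Hurwitz there. Note also that $K_{\Pi(W)}$ vanishes on $\hat W$.

Suppose $K_{Z(t)}$ tends to a stabilizing gain $K_\infty$. Then the quasi-periodic function $K_{\Pi(e^{-t\Theta}W_G)}$ is identically $K_\infty$. So $K_\infty$ vanishes on

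$$M=\sum_{t\in\mathbb R}e^{-t\Theta}\hat W_G.$$

This subspace is invariant under $\Lambda$, $\Theta$ and $\mathcal B$, and hence under $A$. Thus $F$ is Hurwitz on $M$. Since $M$ contains $W_G$ and $\mathcal V_0$, both conditions follow.

Conversely, (16) gives $K_{Z(t)}\to K_{\Pi(\{0\})}$. On $\mathcal V_0$, the limiting closed loop is the uncontrolled system. It is stable there, because $\pi_+\mathcal V_0=0$ and there are no eigenvalues on the imaginary axis. It is stable on $\mathbb R^n/\mathcal V_0$ by Theorem 1(d). Hence it is stable. ∎

**Remark 2.** Without noise, $\mathcal B=\mathbb RI$ and $F=A$. Condition (16) then says that $\ker(G-\hat P)$ meets the strictly unstable unobservable subspace only at zero. This is the deterministic criterion of [3], [4].

**Remark 3.** For $G=\hat P$ we have $W_G=\mathcal V_+$, so the solution converges, as stated in [14, Theorem 1]. That theorem also asserts that the limit is maximal. By Theorem 2(b), this holds exactly when $\mathcal V_+=\{0\}$. For instance, the scalar data $A=B=R=1$, $C=D=Q=L=0$ give $\mathcal P=[0,2]$, and the solution starting from $0$ stays at $0$.

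## 4 Two examples

**Example 1.** Let $n=d=3$ and $U=\operatorname{diag}(1,1,0)$, and let $J=e_2e_1'-e_1e_2'$. Take

$$A=-\tfrac74U+J,\qquad B=I,\qquad C_1=2U,\qquad D_2=U,\qquad C_3=e_1e_3',$$

with all other $C_j,D_j$ zero. The weights are

$$Q=-\operatorname{diag}(1,1,2),\qquad L=-2I,\qquad R=\operatorname{diag}(-1,-1,1).$$

The feedback $u=-x$ is stabilizing. For $\hat P=2I$ we get $Q_{\hat P}=L_{\hat P}=0$ and $R_{\hat P}=I$. So Assumption 1 holds, the normalization leaves the coefficients unchanged, and $\mathcal V=\mathbb R^3$.

Here $\mathcal B$ is spanned by $I,U,e_1e_3',e_2e_3'$, and we may take $F=\frac14U+J$. Thus $\mathcal V_+$ is the $(e_1,e_2)$-plane, although $A$ has no eigenvalue with positive real part. Also $\mathcal V_0=\{0\}$, and $W_G=\ker(G-2I)\cap\mathcal V_+$.

For $G\ge2I$, the outcome depends on the rank of the upper left $2\times2$ block of $G-2I$.

- If the rank is two, then $P(t)\to3I$, and the limiting gain is stabilizing.
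- If the rank is zero, then $P(t)\to2I$.
- If the rank is one, then $P(t)$ does not converge. It approaches the periodic solution
$$2I+q(t)q(t)'+z(t)e_3e_3',\qquad q(t)=e^{-tJ}q(0).$$
Here $q(0)$ is a unit vector of $\mathcal V_+$ orthogonal to $W_G$, and $z$ is the positive periodic solution of $\dot z=(e_1'q)^2-z^2$.

**Example 2.** This example shows that the kernel condition in (4) is needed. It uses the unnormalized equation (3) with one Brownian motion and $L=0$.

The Lorenz equations are $\dot\xi=(\Xi_0+\xi_1\Xi_1)\xi$, where

$$\Xi_0=\begin{bmatrix}-10&10&0\\28&-1&0\\0&0&-8/3\end{bmatrix},\qquad \Xi_1=\begin{bmatrix}0&0&0\\0&0&-1\\0&1&0\end{bmatrix}.$$

By Tucker's theorem [20], they have a compact transitive attractor that properly contains the equilibrium $0$. Let $\xi(t)$ be an orbit whose $\omega$-limit set is this attractor.

Index the coordinates of $\mathbb R^4$ by $0,1,2,3$. For large $a$, take

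$$A'=aI+\operatorname{diag}(0,\Xi_0),\qquad C'=-\operatorname{diag}(0,\Xi_1),$$

$$B=[\,e_1\ \ I_4\,],\qquad D=[\,e_0\ \ 0\,],\qquad Q=0,\qquad R=\operatorname{diag}(0,I_4).$$

The last four controls stabilize the system. Substitution shows that $P=\nu\nu'$, with $\nu_0\ne0$, solves (3) whenever

$$\dot\nu=(A'-\beta C')\nu-\tfrac12(\beta^2+|\nu|^2)\nu,\qquad\beta=\nu_1/\nu_0.$$

This holds for $\nu=\rho\,(1,\xi')'$ if

$$\dot\rho=\rho\big(a-\tfrac12\xi_1^2-\tfrac12\rho^2(1+|\xi|^2)\big),\qquad\rho(0)=1.$$

When $2a>\sup_{t\ge0}\xi_1(t)^2$, the function $\rho$ stays in a compact subset of $(0,\infty)$. So $P$ is bounded, $R_P$ is uniformly positive definite, and $\xi_i=P_{0i}/P_{00}$.

If $P$ were asymptotically quasi-periodic, then $\xi$ would be too. Since $\xi$ stays arbitrarily near $0$ on arbitrarily long intervals, its quasi-periodic limit would vanish. This would force $\xi(t)\to0$, a contradiction.

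The matrix $\hat P=0$ satisfies the LMI in (4), and $G=P(0)\ge0$. Only the kernel condition fails. Furthermore, $\varepsilon I\in\mathcal P$ for $0<\varepsilon\le1$ when $a$ is large. Thus Theorem 2 gives convergence to $P_{\max}$ from $G+2\varepsilon I$, while the solution from $G$ is not even asymptotically quasi-periodic.

## 5 Conclusions

For a mean-square stabilizable Itô system, every solution of the GDRE whose terminal weight dominates an element of $\mathcal P$ is asymptotically quasi-periodic. An effective drift matrix and the kernel of the shifted terminal weight determine the limiting motion. They also give exact tests for convergence and stabilization without detectability. The conclusion does not extend to the closure of this region. We have not treated rates of convergence, or bounded solutions of systems that are not stabilizable.

## References

[1] R. E. Kalman. Contributions to the theory of optimal control. *Bol. Soc. Mat. Mexicana*, 5:102–119, 1960.

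[2] J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automat. Control*, 16:621–634, 1971.

[3] F. M. Callier and J. L. Willems. Criterion for the convergence of the solution of the Riccati differential equation. *IEEE Trans. Automat. Control*, 26:1232–1242, 1981.

[4] F. M. Callier and J. Winkin. Convergence of the time-invariant Riccati differential equation towards its strong solution for stabilizable systems. *J. Math. Anal. Appl.*, 192:230–257, 1995.

[5] M. A. Shayman. Phase portrait of the matrix Riccati equation. *SIAM J. Control Optim.*, 24:1–65, 1986.

[6] W. M. Wonham. On a matrix Riccati equation of stochastic control. *SIAM J. Control*, 6:681–697, 1968.

[7] S. Chen, X. Li and X. Y. Zhou. Stochastic linear quadratic regulators with indefinite control weight costs. *SIAM J. Control Optim.*, 36:1685–1702, 1998.

[8] M. Ait Rami, J. B. Moore and X. Y. Zhou. Indefinite stochastic linear quadratic control and generalized differential Riccati equation. *SIAM J. Control Optim.*, 40:1296–1311, 2001.

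[9] M. Ait Rami, X. Chen, J. B. Moore and X. Y. Zhou. Solvability and asymptotic behavior of generalized Riccati equations arising in indefinite stochastic LQ controls. *IEEE Trans. Automat. Control*, 46:428–440, 2001.

[10] T. Damm. *Rational Matrix Equations in Stochastic Control*. Springer, 2004.

[11] G. Freiling and A. Hochhaus. On a class of rational matrix differential equations arising in stochastic control. *Linear Algebra Appl.*, 379:43–68, 2004.

[12] S. Gaubert and Z. Qu. The contraction rate in Thompson metric of order-preserving flows on a cone: application to generalized Riccati equations. arXiv:1206.0448, 2012.

[13] Y. Hu, Z. Li, H. Wang and J. Xiong. Turnpike properties for exploratory stochastic linear-quadratic optimal control with indefinite cost functionals. arXiv:2610.41139, 2026.

[14] H. Li, Q. Qi and H. Zhang. Stabilization control for Itô stochastic system with indefinite state and control weight costs. arXiv:1908.07684, 2019.

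[15] M. Akian, S. Gaubert, B. Lemmens and R. Nussbaum. Iteration of order preserving subhomogeneous maps on a cone. *Math. Proc. Cambridge Philos. Soc.*, 140:157–176, 2006.

[16] J. Yong and X. Y. Zhou. *Stochastic Controls: Hamiltonian Systems and HJB Equations*. Springer, 1999.

[17] D. E. Evans and R. Høegh-Krohn. Spectral properties of positive maps on C\*-algebras. *J. London Math. Soc.*, 17:345–355, 1978.

[18] R. S. Pierce. *Associative Algebras*. Springer, 1982.

[19] J. M. Soethoudt and H. L. Trentelman. The regular indefinite linear-quadratic problem with linear endpoint constraints. *Systems Control Lett.*, 12:23–31, 1989.

[20] W. Tucker. A rigorous ODE solver and Smale's 14th problem. *Found. Comput. Math.*, 2:53–117, 2002.
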